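# Popularity Beyond Critical Matchings: With Two-Sided Lower Quotas, One Unit of Deficiency Can Force a Linear Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider many-to-many bipartite matchings with strict two-sided preferences and with upper and lower quotas. Nasre, Nimbhorkar, Ranjan and Sarkar showed that the critical matchings, which leave the fewest lower-quota positions unfilled, always include one that loses no election against another. We determine how far this guarantee extends when all matchings with at most $d\ge 1$ unfilled positions may compete, assuming that such a matching exists.

If lower quotas occur on one side only, some such matching loses no election by more than $d$ votes, and this is best possible for every $d$. If they occur on both sides, then already for $d=1$ there are one-to-one instances on $n$ vertices in which every such matching loses by at least $(n-4)/6$ votes. In general, the worst-case margin is $\Theta(d+\min\{s,t\})$, where $s$ and $t$ are the sums of the lower quotas on the two sides, and a matching within this bound can be computed in polynomial time. Finally, for two-sided lower quotas, $d=1$ and any fixed $\varepsilon>0$, it is NP-hard to distinguish margin $0$ from margin at least $n^{1-\varepsilon}$.

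## 1. Introduction

In this paper, we study popular matchings when lower quotas may be missed by a small total amount. A university may prescribe minimum loads for students and minimum enrolments for courses, and yet accept one or two exceptions. If it insists on the fewest possible exceptions, then some admissible allocation cannot be outvoted by any other [1]. We ask how much of this guarantee survives when a little more freedom is allowed.

An instance is a bipartite graph $G=(\mathcal A\cup\mathcal B,E)$ on $n$ vertices. Each vertex $v$ ranks its neighbours strictly and has integer quotas $0\le q^-(v)\le q^+(v)$, written $[q^-(v),q^+(v)]$. For running times, we assume that quotas are at most $|E|$. We put
$$s=\sum_{a\in\mathcal A}q^-(a),\qquad t=\sum_{b\in\mathcal B}q^-(b).$$
The lower quotas are *one-sided* if $\min\{s,t\}=0$. The instance is *one-to-one* if all upper quotas are $1$.

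A *matching* is a set $M\subseteq E$ in which every vertex $v$ has a set $M(v)$ of at most $q^+(v)$ partners. The *deficiency* of $v$ is $\max\{0,q^-(v)-|M(v)|\}$. Summing over $\mathcal A$, over $\mathcal B$ and over all vertices gives $\mathrm{def}_{\mathcal A}(M)$, $\mathrm{def}_{\mathcal B}(M)$ and $\mathrm{def}(M)$. A matching is *feasible* if $\mathrm{def}(M)=0$, and *critical* if it minimizes $\mathrm{def}$.

**Definition 1 ($d$-feasible matching).** For an integer $d\ge0$, a matching $M$ is *$d$-feasible* if $\mathrm{def}(M)\le d$.

**Popularity:** We use the voting rule of [1, 2]. To compare $N$ with $M$, a vertex $v$ takes the sets $N(v)\setminus M(v)$ and $M(v)\setminus N(v)$. It pads the smaller set with copies of $\bot$, which it ranks below every neighbour, until the sizes agree. A bijection $\mathbf{corr}_v$ then pairs up the two sets. A pair counts $+1$ if $v$ prefers its element from $N$, and $-1$ otherwise. The sum over the pairs is the vote of $v$, and the sum over all vertices is $\Delta(N,M,\mathbf{corr})$.

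In a one-to-one instance $\mathbf{corr}$ is unique. We then write $\mathrm{vote}_v(N,M)$ and $\Delta(N,M)$, and we have $\Delta(N,M)=-\Delta(M,N)$.

**Definition 2 (Margin).** The *margin* $g_d(M)$ of a $d$-feasible matching $M$ is the maximum of $\Delta(N,M,\mathbf{corr})$ over all $d$-feasible $N$ and all $\mathbf{corr}$. If $G$ has a $d$-feasible matching, $g_d(G)$ denotes the least margin of such a matching.

Thus $g_d(M)=0$ exactly when $M$ is popular among the $d$-feasible matchings. We have $g_d(G)=0$ at both ends of the range of $d$: for the least possible $d$ by [1], and for $d\ge s+t$, when every matching competes, by [2].

**Our results:** Our first result shows that the guarantee of [1] can fail by a constant fraction of the electorate after a single step away from criticality.

**Theorem 1.** *For all integers $d,k\ge1$, there is a one-to-one instance $G$ with a feasible matching, preference lists of length at most three and $\min\{s,t\}=6k+1$, such that $g_d(G)\ge2k$. For $d=1$ the instance has $n=12k+4$ vertices, so $g_1(G)\ge(n-4)/6$.*

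We complement this with an upper bound in the full many-to-many model.

**Theorem 2.** *Given $d$ and a many-to-many instance that has a $d$-feasible matching, one can compute in polynomial time a $d$-feasible matching $M$ with $g_d(M)\le d+3\min\{s,t\}$.*

For one-sided lower quotas the bound is $d$, whatever the size of the instance. It cannot be lowered even by one.

**Theorem 3.** *For every $d\ge1$, there is a one-to-one instance $G$ on $12d$ vertices, with a feasible matching and $t=0$, such that $g_d(G)=d$.*

Together, these theorems determine the worst case. For $d\ge1$ and $\tau\ge0$, let $g(d,\tau)$ be the largest value of $g_d(G)$ over instances with $\min\{s,t\}\le\tau$ that have a $d$-feasible matching. Then
$$\max\Big\{d,\;2\Big\lfloor\frac{\tau-1}{6}\Big\rfloor\Big\}\;\le\; g(d,\tau)\;\le\; d+3\tau .$$
In particular, $g(d,0)=d$ and $g(d,\tau)=\Theta(d+\tau)$.

One could still hope to find a matching of small margin whenever a popular one exists. Our last result rules this out unless $\mathrm P=\mathrm{NP}$.

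**Theorem 4.** *For every fixed $\varepsilon>0$, it is NP-hard to distinguish instances with $g_1(G)=0$ from instances with $g_1(G)\ge n^{1-\varepsilon}$. This holds for one-to-one instances with two-sided lower quotas that have a feasible matching.*

**The role of two-sided lower quotas:** When only one side has lower quotas, $d$ dummy vertices on the other side can simulate the budget, and they distort an election by at most $d$ votes. With lower quotas on both sides, a unit of the budget can be spent on either side. In our instances, the two ways of spending it shift the same large set of vertices in opposite directions. These two shifts and the unshifted matching defeat one another cyclically.

**Related work:** Popularity goes back to Gärdenfors [3], who showed that stable matchings are popular. Popularity among feasible or critical matchings was treated for one-sided lower quotas in [4]. For two-sided lower quotas it was treated in the one-to-one [5], many-to-one [6] and many-to-many [1] settings. The unpopularity margin is due to McCutchen [7] and was studied further in [8], in both cases for one-sided preferences.

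The closest work is that of Csáji, Király, Takazawa and Yokoi [9]. They extend the existence theorem to maximum-weight matchings under matroid constraints, and they introduce popularity among *near*-maximum-weight matchings. For strict two-sided preferences, they show that the matchings of size at least $k$ need not contain a popular one, and that deciding this is NP-hard [9, Theorem 5]. Earlier, Kavitha [10] had proved existence for certain values of $k$.

In a one-to-one instance, the size constraint is the case of our model in which all of $\mathcal A$ has lower quota $1$, $t=0$ and $d=|\mathcal A|-k$. So it is known from [9] that $g_d(G)$ can be positive and that testing $g_d(G)=0$ is NP-hard. What we add is the magnitude of the failure. Theorems 2 and 3 show that its worst case under a size constraint is exactly $|\mathcal A|-k$. Theorems 1 and 4 show that with two-sided lower quotas it is unbounded and hard to approximate already for $d=1$.

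Our algorithm calls the algorithm of [1] as a subroutine. Last-resorts and dummy vertices appear in the analysis of [1], and size constraints under one-sided preferences were handled by a reduction to perfect matchings in [11]. Our Lemma 7 is the exchange argument of Mendelsohn and Dulmage [12], with a count of the votes it changes.

## 2. A linear margin for two-sided lower quotas

### 2.1. Balanced instances and tails

We first describe a gadget that is used here and in Section 5. Call a one-to-one instance *balanced* if $|\mathcal A|=|\mathcal B|$ and every vertex has lower quota $1$, except for one *free* vertex on each side, which has lower quota $0$.

A *tail of length $p$ at $v$* consists of $2p$ new vertices with quotas $[1,1]$, forming a path $v,x_1,y_1,\dots,x_p,y_p$. They have no other edges. The vertices $x_j$ and $y_j$ are *mates*. Every tail vertex except $y_p$ has two neighbours and ranks its mate second. Given a matching, the tail is

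- *at rest* if all its vertices are matched to their mates;
- *entered* if $v$ is matched to $x_1$;
- *shifted* if it is entered and $y_j$ is matched to $x_{j+1}$ for all $j<p$.

**Lemma 5.** *Let $M$ be a $1$-feasible matching in a balanced instance.*

1. *Either $M$ is perfect, or it leaves exactly one vertex unmatched on each side, and at least one of these two is free.*
2. *A tail that $M$ does not enter is at rest.*
3. *If $M$ enters a tail of length $p$ at $v$, then a tail vertex on the same side as $v$ is unmatched. The total vote of the tail for $M$, against a matching in which the tail is at rest, is at most $2p-2$. Equality holds if the tail is shifted.*

**Proof:** The two sides have equally many unmatched vertices, and at most one unmatched vertex is not free. This gives part 1.

A tail that is not entered has an even number of unmatched vertices, hence none. A path has at most one perfect matching, so part 2 follows.

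In an entered tail, only $p-1$ vertices are available to $y_1,\dots,y_p$, so some $y_j$ is unmatched. It votes $-1$. Each of the other $2p-1$ vertices votes at most $+1$, and exactly $+1$ if the tail is shifted. ∎

In particular, a $1$-feasible matching enters at most one tail.

### 2.2. The ladder instance

Let $m=3k$. The *ladder* has vertices $a_1,\dots,a_m\in\mathcal A$ and $b_1,\dots,b_m\in\mathcal B$, with an edge $(a_i,b_j)$ whenever $|i-j|\le1$. Attach a tail $P$ of length $2k+1$ at $a_m$ and a tail $Q$ of length $k+1$ at $b_m$. Write $b_{m+1}$ for the first vertex of $P$ and $a_{m+1}$ for the first vertex of $Q$. For $1\le i\le m$ the preferences are
$$a_i:\ b_i\succ b_{i+1}\succ b_{i-1},\qquad\qquad b_i:\ a_{i+1}\succ a_i\succ a_{i-1},$$
where $a_0$ and $b_0$ stand for $\bot$. The vertices $a_1$ and $b_1$ have quotas $[0,1]$, and all others have quotas $[1,1]$. The resulting instance $H_k$ is balanced. It has $12k+4$ vertices and $s=t=6k+1$.

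Consider the following three matchings, where $i$ ranges over $1,\dots,m$.

| Matching | Edges | Tail $P$ | Tail $Q$ | Deficiency |
|---|---|---|---|---|
| $M_0$ | $(a_i,b_i)$ | at rest | at rest | $0$ |
| $M_\uparrow$ | $(a_i,b_{i+1})$ | shifted | at rest | $1$, in $\mathcal A$ |
| $M_\downarrow$ | $(a_{i+1},b_i)$ | at rest | shifted | $1$, in $\mathcal B$ |

Every ladder vertex $a_i$ ranks them as $M_0\succ M_\uparrow\succ M_\downarrow$. Every ladder vertex $b_i$ ranks them as $M_\downarrow\succ M_0\succ M_\uparrow$.

**Lemma 6.** *Every $1$-feasible matching $M$ of $H_k$ loses by at least $2k$ votes to one of $M_0$, $M_\uparrow$ and $M_\downarrow$.*

**Proof:** We distinguish three cases and use Lemma 5 in each.

**$M$ enters $P$.** The unmatched vertices are a vertex of $P$ and $b_1$, and $Q$ is at rest. Then $a_1$ must be matched to $b_2$, and inductively $a_i$ must be matched to $b_{i+1}$. All $6k$ ladder vertices prefer $M_0$ to $M$, while $P$ gives $M$ at most $4k$ net votes. Hence $\Delta(M_0,M)\ge2k$.

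**$M$ enters $Q$.** Now $a_1$ is unmatched and $P$ is at rest. Inductively, $b_i$ is matched to $a_{i+1}$. When $M_\uparrow$ is compared with $M$, each ladder vertex $a_i$ votes $+1$ and each ladder vertex $b_i$ votes $-1$. The tail $P$ contributes $4k$, and $Q$ contributes at least $-2k$. Hence $\Delta(M_\uparrow,M)\ge2k$.

**$M$ enters neither tail.** Both tails are at rest. Compare $M_\downarrow$ with $M$. For a ladder edge in $M\setminus M_\downarrow$, the endpoint in $\mathcal A$ votes $-1$ and the endpoint in $\mathcal B$ votes $+1$. Endpoints of edges in $M\cap M_\downarrow$ abstain, and vertices unmatched in $M$ vote at least $0$. The tail $P$ contributes $0$ and $Q$ contributes $2k$. Hence $\Delta(M_\downarrow,M)\ge2k$. ∎

**Proof of Theorem 1:** For $d=1$, take $G=H_k$ and apply Lemma 6.

For $d>1$, add $d-1$ disjoint paths to $H_k$, each on $14k+8$ vertices. Their vertices in $\mathcal A$ have quotas $[1,1]$, and those in $\mathcal B$ have quotas $[0,1]$. Thus $t=6k+1\le s$, and a feasible matching still exists.

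The *inner matching* of a path is the matching that covers all its vertices except the two ends. Every internal vertex ranks its partner in the inner matching first. The inner matching has deficiency $1$, and it beats the perfect matching of the path by $14k+4$ votes. It has no blocking pair, so it loses to no matching of the path [3].

Let $M$ be $d$-feasible. If $M$ has positive deficiency on every added path, then it is $1$-feasible on $H_k$. We replace its part in $H_k$ by the matching from Lemma 6, and its part in each path by the inner matching. The result is $d$-feasible and wins by at least $2k$.

Otherwise, $M$ is perfect on some added path. Take $M_0$ together with the inner matchings of all the paths. This matching has deficiency $d-1$ and wins by at least $(14k+4)-(12k+4)=2k$. ∎

## 3. Our algorithm

In this section we prove Theorem 2. By symmetry, assume $t\le s$. We may also assume $d\le s+t$, since a larger budget admits no further matchings.

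The idea is to keep the deficiency of $\mathcal B$ at its minimum and give the rest of the budget to $\mathcal A$. Rivals that do the same gain at most $d$ votes. Any other rival can be converted into such a rival at a loss of at most $3t$ votes. We use two published facts.

**Fact A** ([1, Theorem 1]). *In every instance, one can compute in polynomial time a critical matching $M$ such that $\Delta(N,M,\mathbf{corr})\le0$ for every critical $N$ and every $\mathbf{corr}$.*

**Fact B** ([1, Claim 2]). *A critical matching minimizes both $\mathrm{def}_{\mathcal A}$ and $\mathrm{def}_{\mathcal B}$ over all matchings.*

### 3.1. Repairing a rival matching

**Lemma 7.** *For any matchings $M,N$ and any $\mathbf{corr}$, there are a matching $\widehat N$ and a correspondence $\widehat{\mathbf{corr}}$ such that $\mathrm{def}_{\mathcal A}(\widehat N)\le\mathrm{def}_{\mathcal A}(N)$, $\mathrm{def}_{\mathcal B}(\widehat N)\le\mathrm{def}_{\mathcal B}(M)$ and*
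$$\Delta(\widehat N,M,\widehat{\mathbf{corr}})\ge\Delta(N,M,\mathbf{corr})-3t .$$

**Proof:** We modify $N$ and $\mathbf{corr}$ in rounds, as long as some $b\in\mathcal B$ has $|N(b)|<\min\{|M(b)|,q^-(b)\}$.

At such a vertex $b$, some $a\in M(b)\setminus N(b)$ is paired with $\bot$. Add $(a,b)$ to $N$ and delete this pair. The vote of $b$ rises by $1$. At $a$, delete the pair that contains $b$. The vote of $a$ falls by at most $1$.

If $b$ was paired with $\bot$ at $a$, then $a$ had fewer partners in $N$ than in $M$. Its upper quota is respected, and the round ends. Otherwise, $b$ was paired with some $b'\in N(a)\setminus M(a)$, and we remove $(a,b')$ from $N$. Let $z$ be the element paired with $a$ at $b'$. We update $\mathbf{corr}_{b'}$ as follows.

- If $z=\bot$, delete the pair. The vote of $b'$ falls by $1$.
- If $z\ne\bot$ and no element of $N(b')\setminus M(b')$ is paired with $\bot$, pair $z$ with a new copy of $\bot$. The vote falls by at most $2$.
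- If $z\ne\bot$ and some $a'\in N(b')\setminus M(b')$ is paired with $\bot$, replace the two pairs by the single pair $\{a',z\}$. The vote falls by at most $3$.

After the round, $N$ is a matching and $\mathbf{corr}$ is a valid correspondence. No vertex of $\mathcal A$ has fewer partners than before, and $\Delta$ has fallen by at most $3$.

A round at $b$ increases $|N(b)\cap M(b)|$. This number is less than $q^-(b)$ before the round, and it never decreases. So there are at most $t$ rounds. At the end, no vertex of $\mathcal B$ has larger deficiency in $N$ than in $M$. ∎

### 3.2. Construction of the auxiliary instance $G'$

Let $\beta$ be the value of $\mathrm{def}_{\mathcal B}$ on a critical matching, and let $e=d-\beta$. By Fact B, every matching has $\mathrm{def}_{\mathcal B}\ge\beta$. Hence every $d$-feasible matching has $\mathrm{def}_{\mathcal A}\le e$. Define
$$\mathcal F=\{N:\ \mathrm{def}_{\mathcal A}(N)\le e,\ \ \mathrm{def}_{\mathcal B}(N)=\beta\}.$$
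This family contains the critical matchings, and all its members are $d$-feasible. We obtain $G'$ from $G$ in four steps.

1. For each $a\in\mathcal A$, add $q^+(a)-q^-(a)$ *last-resorts* adjacent to $a$.
2. Add $e$ *dummies*, each adjacent to all of $\mathcal A$. Last-resorts and dummies are together called *fillers*, and they have quotas $[1,1]$.
3. For each filler $w$, add a vertex $\bar w$ with quotas $[0,1]$ whose only neighbour is $w$. The filler ranks $\bar w$ last and its other neighbours in any order.
4. Raise the lower quota of each $a\in\mathcal A$ to $q^+(a)$. Append to its list first its last-resorts and then the dummies.

**The algorithm** applies Fact A to $G'$, obtains a matching $M'$, and returns $M=M'\cap E$. This takes polynomial time.

In every matching of $G'$, the vertices of $\mathcal B$ have total deficiency at least $\beta$. Conversely, every $N\in\mathcal F$ extends to a matching of $G'$ with deficiency exactly $\beta$. Indeed, each $a\in\mathcal A$ fills its vacant positions with last-resorts and then with dummies, which uses $\mathrm{def}_{\mathcal A}(N)\le e$ dummies in total. Each remaining filler $w$ takes $\bar w$.

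So a matching of $G'$ is critical exactly when every $a\in\mathcal A$ has $q^+(a)$ partners, every filler is matched, and $\mathcal B$ has deficiency $\beta$. At most $e$ dummies are available, and therefore $M\in\mathcal F$.

### 3.3. Margin of $M$

**Lemma 8.** *For every $N\in\mathcal F$ and every $\mathbf{corr}$, we have $\Delta(N,M,\mathbf{corr})\le e$.*

**Proof:** We first claim that in $M'$ a vertex $a\in\mathcal A$ holds a dummy only if it holds all its last-resorts. Suppose that $a$ holds a dummy $w$ but not its last-resort $\ell$. Replace $(a,w)$ and $(\bar\ell,\ell)$ by $(a,\ell)$ and $(\bar w,w)$. The new matching is critical. The vertices $a,\ell,\bar w$ vote for it, and only $w,\bar\ell$ vote against it. This contradicts the choice of $M'$.

We now extend $N$ to a matching $N'$ of $G'$, starting from the assignment of fillers to $\mathcal A$ in $M'$.

- Each $a$ with $|N(a)|>|M(a)|$ releases $|N(a)|-|M(a)|$ fillers, dummies first.
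- Next, each $a$ with $|N(a)|<|M(a)|$ acquires $|M(a)|-|N(a)|$ fillers not currently held by a vertex of $\mathcal A$, its own last-resorts first.
- Every remaining filler $w$ takes $\bar w$.

It remains true that a vertex holds dummies only if it holds all its last-resorts. Hence the number of dummies that $a$ finally needs equals its deficiency in $N$. As $\mathrm{def}_{\mathcal A}(N)\le e$, there are enough dummies, and $N'$ is critical in $G'$.

For $a\in\mathcal A$, the fillers in $N'(a)\oplus M'(a)$ take exactly the places of the copies of $\bot$ in $\mathbf{corr}_a$. Like $\bot$, they rank below all original neighbours. Therefore $\mathbf{corr}$ induces a correspondence $\mathbf{corr}'$ between $N'$ and $M'$ under which every vertex of $G$ casts the same vote as before.

Consider a filler $w$. If it has the same partner in $M'$ and $N'$, then $w$ and $\bar w$ abstain. If it is matched to $\bar w$ in exactly one of them, then the votes of $w$ and $\bar w$ cancel. Otherwise, $w$ is a dummy that moves between two vertices of $\mathcal A$. In that case $\bar w$ abstains and $w$ votes at least $-1$. Thus
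$$0\ \ge\ \Delta(N',M',\mathbf{corr}')\ \ge\ \Delta(N,M,\mathbf{corr})-e. \qquad ∎$$

**Proof of Theorem 2:** The matching $M$ lies in $\mathcal F$, so it is $d$-feasible. Let $N$ be $d$-feasible and let $\mathbf{corr}$ be arbitrary. The matching $\widehat N$ from Lemma 7 has $\mathrm{def}_{\mathcal A}(\widehat N)\le e$ and $\mathrm{def}_{\mathcal B}(\widehat N)\le\beta$, so it lies in $\mathcal F$. Lemmas 7 and 8 give $\Delta(N,M,\mathbf{corr})\le e+3t\le d+3t$. ∎

## 4. Optimality for one-sided lower quotas

In this section we prove Theorem 3. Take disjoint sets $U_1,U_2\subseteq\mathcal A$ and $B_1,B_2\subseteq\mathcal B$, each of size $d$. Join every vertex of $U=U_1\cup U_2$ to every vertex of $B_1\cup B_2$. For each $b\in B_1\cup B_2$, add a path $b,x_b,y_b,z_b,w_b$, with $x_b,z_b\in\mathcal A$ and $y_b,w_b\in\mathcal B$. These five vertices form the *unit* of $b$.

The preferences are as follows, where the order inside each set is arbitrary:
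$$u\in U_i:\ B_{3-i}\succ B_i,\qquad\qquad b\in B_i:\ x_b\succ U_i\succ U_{3-i},$$
$$x_b:\ b\succ y_b,\qquad y_b:\ z_b\succ x_b,\qquad z_b:\ y_b\succ w_b,\qquad w_b:\ z_b .$$
All vertices of $\mathcal A$ have quotas $[1,1]$, and all vertices of $\mathcal B$ have quotas $[0,1]$. Each side has $6d$ vertices. So the deficiency of a matching equals the number of unmatched vertices in $\mathcal B$.

A unit is *full* if $b$ is matched into $U$ and the edges $(x_b,y_b),(z_b,w_b)$ are used. It is *short* if the edges $(x_b,b),(z_b,y_b)$ are used. Making every unit full gives a feasible matching. When a unit changes from full to short, four of its vertices gain and one loses.

Call a matching *regular* if it has $d$ full units and $d$ short units. A regular matching has deficiency $d$.

**Lemma 9.** *For every regular matching $\widetilde M$, there is a regular matching $N$ with $\Delta(N,\widetilde M)=d$.*

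**Proof:** Let $m_{ij}$ be the number of edges of $\widetilde M$ between $U_i$ and $B_j$. These four numbers sum to $d$. Hence $B_{3-i}$ has $m_{1i}+m_{2i}\ge m_{ii}$ short units, and $U_{3-i}$ has $m_{i1}+m_{i2}\ge m_{i,3-i}$ unmatched vertices. We can therefore make the following $d$ moves on disjoint sets of vertices.

- For each $(u,b)\in\widetilde M$ with $u\in U_i$ and $b\in B_i$, choose a vertex $b'\in B_{3-i}$ whose unit is short. Match $u$ to $b'$, make the unit of $b'$ full, and make the unit of $b$ short. The votes of the two units cancel, and $u$ gains.
- For each $(u,b)\in\widetilde M$ with $u\in U_i$ and $b\in B_{3-i}$, choose an unmatched vertex $u'\in U_{3-i}$. Replace $(u,b)$ by $(u',b)$. Both $u'$ and $b$ gain, and $u$ loses.

Each move preserves regularity and contributes $+1$. ∎

**Proof of Theorem 3:** Theorem 2 gives $g_d(G)\le d$. For the lower bound, let $M$ be any $d$-feasible matching.

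A unit that is not full contains an unmatched vertex of $\mathcal B$. So $M$ has at least $d$ full units. Keep $d$ of them, with their partners in $U$, and make the other $d$ units short. This gives a regular matching $\widetilde M$. Let $N$ be the matching from Lemma 9, and put
$$\gamma(v)=\mathrm{vote}_v(N,M)-\mathrm{vote}_v(N,\widetilde M).$$
It suffices to show that $\sum_v\gamma(v)\ge0$.

The function $\gamma$ vanishes outside the short units of $\widetilde M$ and the vertices of $U$ that $M$ matches to those units. Fix such a unit and omit the subscript $b$.

The vertices $b,x,y,z$ have their first choices in $\widetilde M$, so $\gamma\ge0$ on them. Each of $x,y,z$ has two neighbours and is matched in $N$. Consequently, it has $\gamma\ge1$ whenever $M$ does not give it its first choice. Also, $\gamma(w)=-1$ if $(z,w)\in M$, and $\gamma(w)=0$ otherwise. It follows that $\gamma(y)+\gamma(z)+\gamma(w)$ is $0$ if $(z,y)\in M$, and at least $1$ otherwise. In particular, the sum of $\gamma$ over the unit is nonnegative.

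Suppose that $M$ matches $b$ to some $u\in U$. Since $\gamma(u)\ge-2$, we need the sum over the unit to be at least $2$. There are three cases.

- If $(x,y)\in M$, then $\gamma(x)\ge1$ and $\gamma(y)+\gamma(z)+\gamma(w)\ge1$.
- If $x$ is unmatched in $M$ and the unit is short in $N$, then $\gamma(x)=\gamma(b)=1$.
- If $x$ is unmatched in $M$ and the unit is full in $N$, then $\gamma(x)=2$.

Hence $\Delta(N,M)\ge\Delta(N,\widetilde M)=d$. ∎

## 5. Hardness of approximating the margin

We prove Theorem 4 by a reduction from 3-SAT. The ladder is replaced by a chain of blocks, each of which selects a set of literal occurrences. A rival that spends the budget in $\mathcal A$ gains votes in every block whose selection is inconsistent. A rival that spends it in $\mathcal B$ gains votes in every block whose selection misses a clause. In this way, one unit of deficiency tests all the blocks at once.

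### 5.1. Construction of the instance

Let $\varphi$ have three literal occurrences in each clause. Number all the occurrences $1,\dots,r$, with the positive ones before the negative ones. Let $k\ge1$ be an integer to be chosen later, and put
$$h=r+1,\qquad\lambda=3r,\qquad L=4k .$$

**Junctions.** For $0\le i\le L$, the *junction* $J_i$ consists of $a_i\in\mathcal A$ and $b_i\in\mathcal B$. They rank each other first, and their other neighbours in any order. Between $J_{i-1}$ and $J_i$ lies *block $i$*, which is made of switches and wires.

**Switches.** Each block has one *switch* for each occurrence $o$. It is a four-cycle on $a_o^+,a_o^-\in\mathcal A$ and $b_o^+,b_o^-\in\mathcal B$, with preferences
$$a_o^+,\,a_o^-:\ \ b_o^-\succ\text{wire neighbours}\succ b_o^+,\qquad\quad b_o^+,\,b_o^-:\ \ a_o^-\succ\text{wire neighbours}\succ a_o^+ .$$
The wire neighbours are ordered arbitrarily. The switch is *on* if $(a_o^+,b_o^+)$ and $(a_o^-,b_o^-)$ are used, and *off* if its other two edges are used. These two states tie in the vote of the four vertices.

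**Wires.** A *wire of length $\ell$ from $a\in\mathcal A$ to $b\in\mathcal B$* consists of $2\ell$ new vertices forming a path $a,f_1,e_1,\dots,f_\ell,e_\ell,b$. The vertices $f_j$ and $e_j$ rank each other first.

Within block $i$, give $J_{i-1}$ height $0$, switch $o$ height $o$, and $J_i$ height $h$. The block has the following wires, each of length $\lambda$ times the absolute difference between the heights of its ends.

- *Ascending wires.* There is a wire from $a_{i-1}$ to $b_o^+$ for each positive occurrence $o$, and from $a_{o'}^+$ to $b_i$ for each negative occurrence $o'$. There is also a wire from $a_o^+$ to $b_{o'}^+$ whenever $o$ is a positive and $o'$ a negative occurrence of the same variable.
- *Descending wires.* For each clause, with occurrences $o_1<o_2<o_3$, there are wires from $a_i$ to $b^-_{o_3}$, from $a^-_{o_3}$ to $b^-_{o_2}$, from $a^-_{o_2}$ to $b^-_{o_1}$, and from $a^-_{o_1}$ to $b_{i-1}$.

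In addition, the block has two *bypass* wires. One has length $\lambda h-1$ and runs from $a_{i-1}$ to $b_i$. The other has length $\lambda h+1$ and runs from $a_i$ to $b_{i-1}$. Every wire has length at least $\lambda$.

**Tails.** Attach a tail $P$ of length $p=\lambda hL-k+2$ at $a_L$. Attach a tail $Q$ of length $p'=\lambda hL+2L-k+2$ at $b_L$.

The vertices $a_0$ and $b_0$ have quotas $[0,1]$, and all others have quotas $[1,1]$. The resulting instance $G$ is balanced. A block has $O(r^2)$ wires of length $O(r^2)$, so $k\le n=O(kr^4)$.

A *setting* $\sigma$ declares each switch on or off. It defines a perfect matching $M_\sigma$, in which the switches follow $\sigma$, the junction and wire vertices have their first choices, and both tails are at rest.

A block is *inconsistent* if a positive and a negative occurrence of some variable are both on. It is *uncovered* if all three occurrences of some clause are off. Let $c(\sigma)$ and $u(\sigma)$ be the numbers of inconsistent and of uncovered blocks. Finally, a matching *disturbs* a block if some wire vertex of the block does not have its first choice.

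### 5.2. Votes against $M_\sigma$

**Lemma 10.** *Let $\sigma$ be a setting and let $N$ be $1$-feasible.*

1. *If $N$ enters no tail and disturbs $D$ blocks, then $\Delta(N,M_\sigma)\le-D$.*
2. *If $N$ enters $P$, then $\Delta(N,M_\sigma)\le2c(\sigma)-2k$. Some such $N$ attains equality.*
3. *If $N$ enters $Q$, then $\Delta(N,M_\sigma)\le2u(\sigma)-2k$. Some such $N$ attains equality.*

**Proof:** Direct the edges of $M_\sigma\setminus N$ from $\mathcal B$ to $\mathcal A$, and those of $N\setminus M_\sigma$ from $\mathcal A$ to $\mathcal B$. By Lemma 5, the components of $N\oplus M_\sigma$ are directed cycles and at most one directed path, which has an end in $\{a_0,b_0\}$. A wire from $a$ to $b$ can be traversed only in that direction. Every junction or wire vertex on a component votes $-1$.

**Proof of 1:** Consider a component $\rho$ and a block.

- If $\rho$ has no wire vertex in the block, then it either misses the block or is the four-cycle of a switch. Its vote in the block is $0$.
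- If $\rho$ has a wire vertex but no switch vertex in the block, its vote there is at most $-1$.
- If $\rho$ has both, then it contains a whole wire of the block, because it is a cycle or has an end in $J_0$. The block has $4r$ switch vertices, so the vote of $\rho$ there is at most $-2\lambda+4r\le-1$.

If no tail is entered, then no component meets a tail. Summing over components and blocks proves part 1. No cycle can meet a tail, so the same reasoning shows that every cycle has total vote at most $0$ in parts 2 and 3 as well.

**Proof of 2:** Here there is a path $\rho$ from $b_0$ to a vertex of $P$. Each junction separates the two ends of the chain, and a component that meets a junction uses its edge. Therefore $\rho$ passes through $J_0,\dots,J_L$ in order, and it crosses block $i$ once, from $a_{i-1}$ to $b_i$. There are three kinds of crossing.

- The crossing uses a bypass. Its vote in the block is $-2\lambda h+2$.
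- The crossing uses a descending wire. Then its wires have total length at least $\lambda(h+2)$. Its vote is at most $-2\lambda(h+2)+4r<-2\lambda h-2$.
- The crossing uses only ascending wires. These have total length $\lambda h$. The crossing visits the switches of a positive and a negative occurrence of one variable.

In the third case, the crossing enters each of the two switches at $b_o^+$ and leaves it at $a_o^+$. If the switch is on, the route is $b_o^+,a_o^+$, with votes $+1,+1$. If it is off, the route is $b_o^+,a_o^-,b_o^-,a_o^+$, with votes $-1,+1,+1,-1$.

So the largest possible vote of a crossing is $-2\lambda h+4$ in an inconsistent block, and $-2\lambda h+2$ in any other block. Adding the votes of the junctions and of $P$ gives
$$\Delta(N,M_\sigma)\le-2(L+1)+L(-2\lambda h+2)+2c(\sigma)+(2p-2)=2c(\sigma)-2k .$$
For equality, switch $M_\sigma$ along the path that starts at $b_0$, takes a best crossing in every block, and shifts $P$.

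**Proof of 3:** Now the path runs from a vertex of $Q$ to $a_0$, and it crosses block $i$ from $a_i$ to $b_{i-1}$. A bypass gives the vote $-2\lambda h-2$. A crossing with an ascending wire gives less, by the length bound above.

Any other crossing uses descending wires of total length $\lambda h$ and visits the three switches of one clause. If a switch is on, the route is $b_o^-,a_o^-$, with votes $-1,-1$. If it is off, the route is $b_o^-,a_o^+,b_o^+,a_o^-$, with votes $+1,-1,-1,+1$.

So the largest possible vote of a crossing is $-2\lambda h$ in an uncovered block, and $-2\lambda h-2$ in any other block. Hence
$$\Delta(N,M_\sigma)\le-2(L+1)+L(-2\lambda h-2)+2u(\sigma)+(2p'-2)=2u(\sigma)-2k .$$
Equality is attained as in part 2. ∎

### 5.3. Correctness of the reduction

**Lemma 11.** *If $\varphi$ is satisfiable, then $g_1(G)=0$. Otherwise, $g_1(G)\ge2k/(8r+1)$.*

**Proof:** Given a satisfying assignment, turn on exactly the true occurrences in every block. Then $c(\sigma)=u(\sigma)=0$, and Lemma 10 gives $g_1(M_\sigma)=0$.

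Now let $\varphi$ be unsatisfiable, and let $M$ be $1$-feasible.

**$M$ enters a tail.** If $M$ enters $P$, let $\sigma$ turn every switch off, so that $c(\sigma)=0$. If $M$ enters $Q$, let $\sigma$ turn every switch on, so that $u(\sigma)=0$. In both cases Lemma 10 gives $\Delta(M_\sigma,M)\ge2k$.

**$M$ enters no tail.** Suppose that $M$ disturbs $D$ blocks. In an undisturbed block, the vertices of a switch can be matched only to each other. The switch then has an even number of unmatched vertices, hence none, and so it is on or off. Choose a setting $\sigma$ that agrees with $M$ on all undisturbed blocks. By Lemma 10(1), $g_1(M)\ge D$.

Since $\varphi$ is unsatisfiable, every block is inconsistent or uncovered. Thus $c(\sigma)+u(\sigma)\ge4k$. By Lemma 10(2) and (3), some $1$-feasible $N$ has $\Delta(N,M_\sigma)\ge2k$.

We compare $\mathrm{vote}_v(N,M)$ with $\mathrm{vote}_v(N,M_\sigma)$. They are equal for tail vertices and for switch vertices in undisturbed blocks. For junction and wire vertices the former is at least the latter, because $M_\sigma$ gives them their first choices. For each of the remaining $4rD$ vertices, they differ by at most $2$. So $\Delta(N,M)\ge2k-8rD$, and
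$$g_1(M)\ \ge\ \max\{D,\ 2k-8rD\}\ \ge\ \frac{2k}{8r+1}. \qquad ∎$$

**Proof of Theorem 4:** Since $n=O(kr^4)$, there is an absolute integer constant $C$ with $2k/(8r+1)\ge n/(Cr^5)$. Choose $k=(Cr^5)^{\lceil1/\varepsilon\rceil}$. For fixed $\varepsilon$, the instance can be built in polynomial time. As $n\ge k$, we have $n^\varepsilon\ge Cr^5$, and so $2k/(8r+1)\ge n^{1-\varepsilon}$. The theorem now follows from Lemma 11. ∎

In a balanced instance, the margin $g_1(M)$ of a given matching can be computed in polynomial time. We try every choice of the at most two vertices that the rival leaves unmatched, and solve a maximum-weight perfect matching problem on the remaining vertices. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a $1$-feasible matching of margin below $n^{1-\varepsilon}$ on all instances with $g_1(G)=0$.

## 6. Conclusion

We determined how far the existence theorem for popular critical matchings extends to a deficiency budget $d\ge1$. The worst-case margin is exactly $d$ for one-sided lower quotas, and it is $\Theta(d+\min\{s,t\})$ in general. With two-sided lower quotas, a single unit of deficiency can force a linear margin, and it makes the least margin hard to approximate.

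Two questions remain open. For fixed $d$, our bounds place the coefficient of $\min\{s,t\}$ between $1/3$ and $3$, and we do not know its value. For instances without a feasible matching, we have not determined whether the term $d$ in Theorem 2 can be replaced by the excess of $d$ over the minimum deficiency.
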